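# Multiply Robust Inference for Dynamic Treatment Regimes via Sequential Covariate Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mean outcome under a $K$-stage treatment regime when the time-varying confounders are high-dimensional. At each stage, either the outcome model or the propensity score model is assumed correct. We do not know which, and the other may be arbitrarily wrong. Outcomes are bounded, and the odds of leaving the regime at stage $k$ are at most a known $\lambda_k$, with $\prod_k(1+\lambda_k)$ bounded. For arbitrary working models whose correct members have description length at most $H\ge\log n$, we construct a single estimator whose error, under all $2^K$ patterns of correctness, is at most of order
$$n^{-1/2}+\sum_{k=1}^K\min\{\lambda_k^{1/2}H/n,\ \lambda_k(H/n)^{1/2}\}.$$
If $KH^2=o(n)$ and the outcome noise is nondegenerate, its Wald interval is honest. With a small training sample it is also efficient when all models are correct. For $s$-sparse linear and logistic models with a sufficiently large number $d$ of covariates per stage, $H\asymp s\log d$, and we prove a matching lower bound. When $\lambda_k=1/K$, uniformly normal root-$n$ inference in these models is therefore possible exactly when $s\log d=o\{(n/K)^{1/2}\}$. The general estimator enumerates the working models. For fixed $K$ and bounded, well-conditioned covariates, we give a polynomial-time version that is valid when $s\log(d\vee n)=o(n^{1/2})$.

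## 1 Introduction

The g-formula of Robins (1986) identifies the effect of a sequence of treatments when confounders evolve over time. Its estimation involves a propensity score and an outcome regression at each of $K$ stages. In longitudinal records with many covariates and many visits, it is hard to believe that all $2K$ working models are right. Consistency is known to need only one correct model per stage (Molina et al., 2017; Luedtke et al., 2017; Rotnitzky et al., 2017). We ask when this also suffices for a root-$n$ confidence interval, and how the answer depends on $K$.

We answer the question with a sequential form of covariate balancing. The starting point is an observation of Ning, Peng and Imai (2020) for a single treatment: the weights need to balance only one function of the covariates, the outcome regression. They obtained doubly robust intervals in high dimensions from this weak balancing property, and posed the extension to dynamic regimes as an open problem. Our method passes through a training sample one unit at a time. At every stage it chooses a fitted value and a weight that offset the imbalances accumulated so far. The resulting scores are averaged and evaluated on the remaining units.

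We prove three results, for bounded outcomes and known stagewise overlap bounds whose product is bounded.

1. The estimator attains the rate displayed in the abstract under every pattern of correctness (Theorem 1). This gives honest intervals when $KH^2=o(n)$ and the noise is nondegenerate (Corollary 1).
2. For sparse linear and logistic models with $d$ large enough, the rate is minimax optimal up to constants, jointly in $n,K,s,d$ and $\lambda_1,\dots,\lambda_K$ (Theorem 2).
3. For fixed $K$ and bounded, well-conditioned covariates, the same robustness is available in polynomial time (Theorem 3).

None of these results requires a misspecified fit to converge or to have a sparse limit. The first also needs no eigenvalue, smoothness or convexity condition.

The paper draws on three lines of research, and Section 3.4 gives a closer comparison.

The first concerns doubly robust inference for one treatment. Ning et al. (2020), Tan (2020) and Smucler et al. (2019) allow one model to be wrong, provided that its limiting coefficient vector is sparse or approximately so. Athey et al. (2018) and Wang and Shah (2024) avoid that condition when the analyst knows which model is right. Liu, Wang and Wang (2023) avoid it without this knowledge.

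The second concerns high-dimensional longitudinal studies. Viviano and Bradic (2021) balance covariates over time under linear outcome models. Bradic, Ji and Zhang (2024) obtain intervals when all models are correct. Zhang, Ji and Bradic (2021) allow one wrong model at each of two stages, assuming that the limits of all fitted models are sparse.

The third supplies our main tool. Choosing forecasts so that a test martingale cannot grow is the defensive forecasting of Vovk, Takemura and Shafer (2005). We use the product weights of Cesa-Bianchi et al. (2007), mixed over step sizes as in Koolen and van Erven (2015). The property obtained is related to multicalibration (Hébert-Johnson et al., 2018), which Kim et al. (2022) connected with propensity weighting.

We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, and $\operatorname{clip}(x)$ for the point of $[-1,1]$ nearest to $x$. A vector is $s$-sparse if it has at most $s$ nonzero entries. The relations $\lesssim$ and $\asymp$ hold up to constant factors, and $n\ge3$ throughout.

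## 2 The Proposed Methodology

### 2.1 Setup

We observe $n$ independent copies of $O=(X_1,T_1,\dots,X_K,T_K,Y)$. Here $T_k$ is the $k$th treatment, $X_k$ is the entire history before it, and $Y\in[-1,1]$ is the outcome. A fixed regime prescribes the treatment $g_k(X_k)$. Let
$$a_k=1\{T_k=g_k(X_k)\},\qquad A_k=a_1\cdots a_k,\qquad A_0=1 .$$
On $\{A_{k-1}=1\}$, the propensity score, its inverse and the outcome regression are
$$\pi_k^*=P(a_k=1\mid X_k),\qquad w_k^*=1/\pi_k^*,\qquad Q_k^*=E(Q_{k+1}^*\mid X_k,a_k=1),$$
with $Q^*_{K+1}=Y$. The target is $\mu^*=E(Q_1^*)$. We are given numbers $\lambda_k>0$ and $\Gamma$ such that $w_k^*\le1+\lambda_k$ and $\prod_k(1+\lambda_k)\le\Gamma$.

The working models at stage $k$ are two finite lists of functions of $X_k$. The list $\mathcal Q_k$ contains candidates $q$ for $Q_k^*$, with values in $[-1,1]$. The list $\mathcal W_k$ contains candidates $\omega$ for $w_k^*$, with values in $[1,1+\lambda_k]$. An infinite model is replaced by a fine net.

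Each candidate is assigned a *description length* $\ell\ge\log n$, in such a way that $e^{-\ell}$ sums to at most one over all $2K$ lists. For instance, $\ell$ may be the logarithm of the larger of $n$ and the total number of candidates.

### 2.2 Sequential Covariate Balancing

A *fit* $\eta$ consists of functions $h_k(X_k)\in[-1,1]$ and $w_k(X_k)\in[1,1+\lambda_k]$ for $k\le K$. These need not belong to the working models. With $h_{K+1}=Y$ and $W_0=1$, define
$$W_k=\prod_{j\le k}a_jw_j,\qquad \Delta_k=W_k-W_{k-1},\qquad R_k=\sum_{j=k}^KW_j(h_{j+1}-h_j).$$
Then $\psi=h_1+R_1$ is the usual augmented inverse probability weighted score (Bang and Robins, 2005). The errors of the fit are
$$e_k=Q_k^*-h_k,\qquad v_k=1-w_k^*/w_k,$$
and the bias of the score is
$$E(\psi)-\mu^*=\sum_{k=1}^KE(\Delta_ke_k)=\sum_{k=1}^KE(W_kv_ke_k).\tag{1}$$

The first expression in (1) is weak covariate balancing: the stage-$k$ weights must balance the single function $e_k$. The second is its dual: the outcome error must be orthogonal to the single function $v_k$. If either model at stage $k$ is correct, one of these two functions belongs to a known list. The method enforces both requirements over the lists.

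**Step 1.** Let $\mathcal B_k$ consist of
$$\frac{q-h_k}{2},\qquad \operatorname{clip}\Big(\frac{q-h_k}{\lambda_k^{1/2}}\Big),\qquad \frac{1-\omega/w_k}{\lambda_k}\qquad(q\in\mathcal Q_k,\ \omega\in\mathcal W_k).$$
Let $\mathcal F_k$ consist of all products $f=b_1\cdots b_m$ with $b_l\in\mathcal B_{k_l}$ and $k_1<\dots<k_m=k$. We call these *tests*. Let $c_f$ be three times the total description length of the candidates in $f$. Each test $f\in\mathcal F_k$ gives two *moments*, $M=fR_k$ and $M=f\Delta_k$.

**Step 2.** Choose a training size $N\le n/2$ and the step sizes
$$\mathcal S=\{\pm2^{-l}/(4\Gamma):0\le l\le\lceil\log_2N\rceil\}.$$
For $i=1,\dots,N$, build the fit $\eta_i$ from the first $i-1$ units as follows. Writing $M_l=M(O_l;\eta_l)$, define a probability distribution on pairs $(M,\gamma)$, and multipliers, by
$$p_i(M,\gamma)\propto e^{-c_f}\prod_{l<i}(1+\gamma M_l),\qquad \phi_i(M)=\sum_{\gamma\in\mathcal S}\gamma\,p_i(M,\gamma).$$
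Put
$$F_k=\sum_{j\le k}\sum_{f\in\mathcal F_j}\phi_i(fR_j)f,\qquad G_k=\sum_{f\in\mathcal F_k}\phi_i(f\Delta_k)f .$$
For any history, choose $(h_k,w_k)\in[-1,1]\times[1,1+\lambda_k]$ in the order $k=1,\dots,K$ so that
$$\max_{|y|\le1}F_k\cdot(y-h_k)<\zeta,\qquad \max_{1\le u\le1+\lambda_k}G_k\cdot(w_k-u)<\zeta,\qquad \zeta=\frac1{2\Gamma KN}.\tag{2}$$

**Step 3.** Form the averaged score $\bar\psi(o)=N^{-1}\sum_{i\le N}\psi(o;\eta_i)$.

**Step 4.** Let $\hat\mu$ and $\hat V$ be the sample mean and variance of $\bar\psi$ over the remaining $n'=n-N$ units.

The system (2) always has a solution. Given the history and the earlier choices, $F_k$ and $G_k$ are continuous in $(h_k,w_k)$. By Brouwer's theorem, the map that projects $(h_k+F_k,\,w_k-G_k)$ onto the rectangle has a fixed point, and there both maxima are zero. Nearby points also satisfy (2). We take the first solution in a fixed enumeration of successively finer dyadic grids, which makes the choice measurable.

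The products in Step 1 control the effect of the horizon. The residual $R_k$ used to check $h_k$ is itself biased by the later fits. Where a later propensity score model is correct, that bias has the form (1) with one more known factor. Iterating gives a series whose terms of order $m$ have total weight at most $(\sum_k\lambda_k)^m/m!$, while their description length grows only linearly in $m$.

## 3 Theoretical Properties of the Proposed Estimator

### 3.1 Assumptions

**Assumption 1 (Sequential unconfoundedness).** The potential outcome $Y(g)$ equals $Y$ when $A_K=1$. On $\{A_{k-1}=1\}$, it is independent of $a_k$ given $X_k$.

Together with overlap, this gives $\mu^*=E\{Y(g)\}$. It plays no other role, since our results concern the observed-data law.

**Assumption 2 (Overlap).** On $\{A_{k-1}=1\}$, $w_k^*\le1+\lambda_k$. The $\lambda_k$ are known, and $\prod_k(1+\lambda_k)\le\Gamma$ for a constant $\Gamma$.

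For fixed $K$ this is the usual strict overlap condition. For growing $K$, a leading example is $\lambda_k=1/K$. It describes a fixed follow-up period divided into many visits, with a bounded hazard of leaving the regime.

**Assumption 3 (Outcome).** $|Y|\le1$, and $E\{A_K\operatorname{Var}(Y\mid X_K,T_K)\}\ge c_0$ for a constant $c_0>0$.

The variance bound is needed only for the normal approximation.

**Assumption 4 (One correct model per stage).** For every $k$, at least one of the following holds for a candidate of description length at most $H$:

- (a) some $q_k\in\mathcal Q_k$ satisfies $E(A_{k-1}|q_k-Q_k^*|)\le1/n$;
- (b) some $\omega_k\in\mathcal W_k$ satisfies $E(A_{k-1}|\omega_k-w_k^*|)\le\lambda_k/n$.

The estimator uses neither $H$ nor the pattern of (a) and (b).

### 3.2 Asymptotic Distribution under Model Misspecification

For a quantity $U$ that depends on an observation and a fit, write
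$$\langle U\rangle=\frac1N\sum_{i\le N}\int U(o;\eta_i)\,dP(o),\qquad \|f\|_k^2=\langle W_kf^2\rangle .$$
The bias of $\hat\mu$ given the training sample is $\langle\psi\rangle-\mu^*$. We first show that Step 2 balances every test in the population, whether or not any model is correct.

**Proposition 1 (Balancing Property).** *Suppose that Assumption 2 holds and $|Y|\le1$. Run Step 2 with any finite families $\mathcal F_k$ of functions of $X_k$ and $(h_j,w_j)_{j\le k}$ that are bounded by one and continuous in the fitted values. Suppose that $c_f\ge\log n$ and $2\sum_k\sum_{f\in\mathcal F_k}e^{-c_f}\le1$. With probability at least $1-4/n$, for all $k$ and $f\in\mathcal F_k$,*
$$|\langle fR_k\rangle|\le C\Big\{\|f\|_k\Big(\frac{c_f}N\Big)^{1/2}+\frac{c_f}N\Big\},\qquad |\langle f\Delta_k\rangle|\le C\Big\{\|f\|_k\Big(\frac{\lambda_kc_f}N\Big)^{1/2}+\frac{c_f}N\Big\},\tag{3}$$
*where $C$ depends only on $\Gamma$.*

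Define
$$\rho_N(H)=\sum_{k=1}^K\min\Big\{\lambda_k^{1/2}\frac HN,\ \lambda_k\Big(\frac HN\Big)^{1/2}\Big\}.$$
Since $\sum_k\lambda_k\le\Gamma$, we have $\rho_N(H)\lesssim\min\{K^{1/2}H/N,\ (H/N)^{1/2}\}$.

**Theorem 1 (Bias under All $2^K$ Patterns).** *Under Assumptions 2–4, with probability at least $1-4/n$,*
$$|E(\hat\mu\mid O_1,\dots,O_N)-\mu^*|\le C\rho_N(H).$$
*Consequently $E|\hat\mu-\mu^*|\le C\{n^{-1/2}+\rho_N(H)\}$. The constant $C$ depends only on $\Gamma$.*

Let $\psi^*$ be the score evaluated at $(Q_k^*,w_k^*)_{k\le K}$. Its variance is the nonparametric efficiency bound for $\mu^*$.

**Corollary 1 (Honest Confidence Intervals and Efficiency).** *Let $K$, the $\lambda_k$ and the working models vary with $n$, and suppose that $n^{1/2}\rho_N(H)\to0$. Uniformly over all laws that satisfy Assumptions 2–4,*
$$(n'/\hat V)^{1/2}(\hat\mu-\mu^*)\to_dN(0,1).$$
*Hence $\hat\mu\pm z_{1-\alpha/2}(\hat V/n')^{1/2}$ has coverage tending uniformly to $1-\alpha$. If also $N=o(n)$ and both (a) and (b) hold at every stage, then*
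$$\hat\mu-\mu^*=\frac1n\sum_{i=1}^n\{\psi^*(O_i)-\mu^*\}+o_p(n^{-1/2}).$$

Because $\rho_N(H)\le(n/N)\rho_n(H)$, a suitable $N=o(n)$ exists whenever $n^{1/2}\rho_n(H)\to0$. This holds in particular when $KH^2=o(n)$.

**Remark 1 (General Working Models).** A model enters only through the size of a net. Sparse regressions, trees and neural networks are all covered whenever they have nets of the accuracy in Assumption 4. Pooling $m$ competing models at each stage increases $H$ by at most $\log m$.

**Remark 2 (Long Horizons).** The joint description length of the correct models can be $KH$, but this quantity does not have to be $o(n^{1/2})$. If $H\asymp\log n$, root-$n$ inference holds for $K=o(n/\log^2n)$. With $N=\lfloor n/2\rfloor$, the error is $O\{(H/n)^{1/2}\}$ for every $K$, where necessarily $H\ge\log K$. This includes $K\gg n$, when at most stages no unit is seen to leave the regime.

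### 3.3 Minimax Optimality for Sparse Models

Let the treatments be binary, and let a covariate vector $Z_k\in[-1,1]^d$ be recorded at stage $k$. Consider the models
$$Q_k^*=\alpha_k^\top Z_k,\qquad \operatorname{logit}\pi_k^*=\beta_k^\top Z_k\qquad\text{on }\{A_{k-1}=1\}.\tag{4}$$
Fix $c_0\le1/(4\Gamma)$. Let $\mathcal P(s,d)$ be the set of laws that satisfy Assumptions 2 and 3 and for which, at each stage, one equation in (4) holds with an $s$-sparse vector in $[-d,d]^d$.

**Theorem 2 (Minimax Rate).** *Fix $\nu\in(0,1)$. Suppose that*
$$s\ge3,\qquad s\log d\le n,\qquad d\ge n^\nu,\qquad Ks^2\le d^{1-\nu},\qquad \min_k\lambda_k\ge1/d .$$
*For all sufficiently large $n$,*
$$\inf_{\tilde\mu}\sup_{P\in\mathcal P(s,d)}E_P|\tilde\mu-\mu^*|\ \asymp\ n^{-1/2}+\rho_n(s\log d),$$
*with constants that depend only on $\nu$ and $\Gamma$. The estimator of Section 2.2 attains this rate without knowing $s$. Moreover:*

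1. *The lower bound holds even if every propensity score model is known to be correct.*
2. *If $Ks\log d/n\le\min_k(\lambda_k\wedge1)$, it holds even if all $2K$ models are known to be correct.*

Thus ignorance of the pattern does not affect the worst-case rate. In the range of part 2, misspecification does not affect it either.

**Corollary 2 (Sharp Threshold).** *Consider a sequence of problems as in Theorem 2. There exist $\tilde\mu$ and a positive, uniformly bounded $\tilde V$ such that $(n/\tilde V)^{1/2}(\tilde\mu-\mu^*)\to_dN(0,1)$ uniformly over $\mathcal P(s,d)$ if and only if $n^{1/2}\rho_n(s\log d)\to0$. For $\lambda_k=1/K$, this condition is*
$$s\log d=o\{(n/K)^{1/2}\}.$$

### 3.4 Comparison with the Related Work

For $K=1$, Corollary 1 gives the condition $s\log(d\vee n)=o(n^{1/2})$. Liu et al. (2023) already obtained doubly robust inference under this sparsity, for generalized linear models. Their construction linearizes around regularized estimates, as does our Section 4. Theorem 1 uses no linearization, which is why it covers arbitrary working models and designs.

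For more than one stage, the closest result is that of Zhang et al. (2021). Qi and Zhang (2026) give related robust inference for mediation. Compared with Zhang et al., we remove the sparsity of the misspecified limits, allow any number of stages, and determine the optimal dependence on that number. On the other hand, they allow sub-Gaussian variables, whereas our outcomes and the covariates in (4) are bounded.

The sequentially doubly robust estimators of Luedtke et al. (2017) and Rotnitzky et al. (2017) control (1) by products of estimation errors. If one model at a stage is wrong, that product is only as small as the error of the other, typically $(H/n)^{1/2}$. For fixed $K$, Theorem 1 gives $H/n$ instead.

Single-stage lower bounds of order $s\log d/n$ appear in Cai and Guo (2017). Our proof uses the standard mixture method, as in that paper and Robins et al. (2009). To our knowledge, the dependence on the horizon in Theorem 2 is new.

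## 4 A Polynomial-Time Version for Sparse Models

### 4.1 Method

Let $K$ and the $\lambda_k$ be fixed, and put $L=\log(d\vee n)$. Take $K+1$ disjoint subsamples of size $N$, with $(K+1)N\le n/2$.

**Step 1.** Set $D_{K+1}=Y$. For $k=K,\dots,1$, use the $k$th subsample to compute two estimates:

- $\hat\beta_k$, the logistic Lasso of $a_k$ on $Z_k$ among units with $A_{k-1}=1$;
- $\hat\alpha_k$, the Lasso of $D_{k+1}$ on $Z_k$ among units with $A_k=1$.

The losses are the negative log-likelihood and half the residual sum of squares, each divided by $N$. The penalty is $\lambda_0=C_0(L/N)^{1/2}$. Let $\hat q_k$ be $\hat\alpha_k^\top Z_k$ truncated to $[-2,2]$, and put
$$\hat\omega_k=1+\{\exp(-\hat\beta_k^\top Z_k)\wedge2\lambda_k\},\qquad D_k=\hat q_k+a_k\hat\omega_k(D_{k+1}-\hat q_k).$$

**Step 2.** On the last subsample, run Steps 2 and 3 of Section 2.2. Use $c_f=\log\{2nK(2d+2)\}$, and let $\mathcal F_k$ consist of the $2d+2$ tests
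$$\frac{\hat q_k-h_k}3,\qquad\frac{1-\hat\omega_k/w_k}{2\lambda_k},\qquad Z_{kj},\qquad\frac{(\hat\omega_k-1)Z_{kj}}{2\lambda_kw_k}\qquad(j\le d).\tag{5}$$

**Step 3.** Compute $\hat\mu$ and $\hat V$ on the remaining $n'=n-(K+1)N$ units.

The tests (5) are Lipschitz in $(h_k,w_k)$, and the absolute multipliers sum to at most $1/(4\Gamma)$. A grid of $O(N^2)$ points therefore contains a solution of (2). The procedure needs $2K$ Lasso fits and a number of further operations that is polynomial in $n$ and $d$.

### 4.2 Theoretical Results

**Assumption 5 (Design and sparsity).** We have $Z_k\in[-1,1]^d$, and the eigenvalues of $E(A_{k-1}Z_kZ_k^\top)$ are at least a constant $c_1>0$. At each stage, either the linear model in (4) holds with an $s$-sparse $\alpha_k$, or the logistic model holds with an $s$-sparse $\beta_k$ and $\pi_k^*\le1-c_1$.

**Theorem 3 (Multiply Robust Inference in Polynomial Time).** *Suppose that Assumptions 2, 3 and 5 hold, $C_0$ is a sufficiently large constant, and $sL/N=o(n^{-1/2})$. The conditional bias of $\hat\mu$ is $O_p(sL/N)$, and $(n'/\hat V)^{1/2}(\hat\mu-\mu^*)\to_dN(0,1)$ uniformly over these laws. If $N=o(n)$ and both alternatives in Assumption 5 hold at every stage, the efficient expansion in Corollary 1 also holds.*

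A suitable $N$ exists whenever $s\log(d\vee n)=o(n^{1/2})$. This is the sparsity order used by Ning et al. (2020) for one stage, now imposed on the correct models only.

## 5 Discussion

Several questions remain open. The estimator that is optimal for growing $K$ is not computationally practical, and we do not know whether its rate can be attained in polynomial time. We have not optimized the dependence on $\Gamma$, and the bounds $\lambda_k$ must be supplied by the analyst. Outside the range of Theorem 2(2), a faster rate may be possible when all outcome models are correct. Finally, we have not studied the numerical performance of either procedure.

## Supplementary Material

In Sections A–D, $C$ denotes a constant that depends only on $\Gamma$. On $\{A_{k-1}=0\}$ we set $w_k^*=1$ and $Q_k^*=0$. Thus $|v_k|\le\lambda_k$ and $|e_k|\le2$ everywhere.

### A Basic identities

Summation by parts gives
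$$R_k=W_KY-W_kh_k-\sum_{j>k}\Delta_jh_j,\qquad \psi=W_KY-\sum_{j=1}^K\Delta_jh_j.\tag{6}$$
The sequence $W_k$ rises from one to at most $\Gamma$, and may then drop to zero and stay there. Hence
$$|R_k|\le2\Gamma A_k,\quad|\psi|\le2\Gamma,\quad|\Delta_k|\le\Gamma,\quad A_k\le W_k,\quad W_j\le\Gamma W_k\ \ (j\ge k).\tag{7}$$
Since $\Delta_k=W_{k-1}(a_kw_k-1)$,
$$E(\Delta_k\mid X_k)=W_{k-1}\frac{w_k-w_k^*}{w_k^*}=E(W_kv_k\mid X_k),\tag{8}$$
$$E(\Delta_k^2\mid X_k)\le W_{k-1}^2\lambda_k(1+\lambda_k)\le\Gamma^2\lambda_kE(W_k\mid X_k).\tag{9}$$

Let $f$ be a bounded function of $X_k$. The definition of $Q_j^*$ gives $E\{fW_j(Q_{j+1}^*-Q_j^*)\}=0$ for $j\ge k$. So $fR_k$ has mean zero when every $h_j$ is replaced by $Q_j^*$. Subtracting the two versions of (6) and using (8),
$$E(fR_k)=E(W_kfe_k)+\sum_{j>k}E(W_jfv_je_j).\tag{10}$$
Taking $k=1$ and $f=1$ yields (1). All these relations hold for each fit, and therefore also for $\langle\cdot\rangle$.

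### B Proof of Proposition 1

Let $E_i$ denote expectation given $O_1,\dots,O_{i-1}$. By (7), $|\gamma M_i|\le1/2$. Define
$$\Phi_i=\frac1{|\mathcal S|}\sum_{M,\gamma}e^{-c_f}\prod_{l\le i}(1+\gamma M_l),$$
so that $\Phi_0\le1$. By the definitions of $F_k$, $G_k$ and $R_k$,
$$\frac{\Phi_i}{\Phi_{i-1}}-1=\sum_M\phi_i(M)M_i=\sum_kW_kF_k\cdot(h_{k+1}-h_k)+\sum_kG_k\Delta_k,$$
evaluated at $(O_i,\eta_i)$. By (2), each term in the first sum on the right is at most $\Gamma\zeta$. By (2) and (8), each term in the second has conditional mean at most $\Gamma\zeta$. Hence $E_i\Phi_i\le(1+1/N)\Phi_{i-1}$, and $E\Phi_N\le e$.

For $|x|\le1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. It follows that
$$\Psi=\frac1{|\mathcal S|}\sum_{M,\gamma}e^{-c_f}\prod_{i\le N}\frac{\exp(\gamma E_iM_i-2\gamma^2E_iM_i^2)}{1+\gamma M_i}$$
has mean at most one. By Markov's inequality, $\Phi_N\le n$ and $\Psi\le n$ with probability at least $1-4/n$.

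On this event, multiply the $(M,\gamma)$ terms of the two sums and take logarithms. This gives
$$N\{\gamma\langle M\rangle-2\gamma^2\langle M^2\rangle\}\le2\{c_f+\log(n|\mathcal S|)\}\le Cc_f .$$
Since $\mathcal S$ is symmetric,
$$|\langle M\rangle|\le2|\gamma|\langle M^2\rangle+\frac{Cc_f}{N|\gamma|}\qquad(\gamma\in\mathcal S).$$
Let $\gamma_0=\{c_f/(N\langle M^2\rangle)\}^{1/2}\wedge(4\Gamma)^{-1}$. As $\langle M^2\rangle\le4\Gamma^2$, we have $\gamma_0\ge1/(4\Gamma N)$, so $\mathcal S$ has a point in $[\gamma_0/2,\gamma_0]$. Using that point,
$$|\langle M\rangle|\le C\{(\langle M^2\rangle c_f/N)^{1/2}+c_f/N\}.$$
Finally, $\langle f^2R_k^2\rangle\le C\|f\|_k^2$ by (7), and $\langle f^2\Delta_k^2\rangle\le C\lambda_k\|f\|_k^2$ by (9). ∎

### C Proof of Theorem 1

Each candidate gives at most two elements of $\bigcup_k\mathcal B_k$, and $e^{-3\ell}\le n^{-2}e^{-\ell}$. Hence $2\sum_fe^{-c_f}\le2\sum_{m\ge1}(2n^{-2})^m\le1$, and Proposition 1 applies. We work on its event.

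Put $\epsilon=(H/N)^{1/2}$, so that $1/n\le\epsilon^2$. Let $J$ be the set of stages where (b) holds. We prove that
$$\|e_k\|_k\le C(\epsilon\wedge1)\quad\text{wherever (a) holds},\tag{11}$$
$$\|v_k\|_k\le C(\lambda_k^{1/2}\epsilon\wedge\lambda_k)\quad\text{for }k\in J,\tag{12}$$
$$|\langle W_kv_ke_k\rangle|\le C(\lambda_k^{1/2}\epsilon^2\wedge\lambda_k\epsilon)\quad\text{for all }k.\tag{13}$$
If $\epsilon>1$, these follow from $|v_k|\le\lambda_k\le\Gamma$ and $|e_k|\le2$. So assume $\epsilon\le1$.

Write $r_k=q_k-h_k$ where (a) holds, and $u_k=1-\omega_k/w_k$ where (b) holds. Assumption 4 gives
$$\langle W_k|r_k-e_k|\rangle\le\Gamma/n,\qquad\langle W_k|u_k-v_k|\rangle\le\Gamma\lambda_k/n.\tag{14}$$
In particular, $\|r_k-e_k\|_k\le C\epsilon$ and $\|u_k-v_k\|_k\le C\lambda_k\epsilon$.

**Step 1: removing the bias from later stages.** Put
$$\Sigma_k=\sum_{j>k,\ j\notin J}\lambda_j\|e_j\|_j .$$
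Let $b\in\mathcal B_k$ come from a candidate of description length at most $H$. We claim that
$$|\langle W_kbe_k\rangle|\le CB,\qquad\text{where }B=\epsilon^2+\|b\|_k(\epsilon+\Sigma_k).\tag{15}$$

For $I\subset J\cap\{k+1,\dots,K\}$, let $k_I=\max(I\cup\{k\})$ and
$$b_I=b\prod_{j\in I}\frac{u_j}{\lambda_j},\qquad\lambda_I=\prod_{j\in I}\lambda_j,\qquad x_I=|\langle W_{k_I}b_Ie_{k_I}\rangle| .$$
Then $b_I\in\mathcal F_{k_I}$ and $c_{b_I}\le3(|I|+1)H$. Since $|b_I|\le|b|$, (7) gives $\|b_I\|_j\le\Gamma^{1/2}\|b\|_k$ for $j\ge k_I$.

Apply (10) at stage $k_I$ with $f=b_I$. Its terms are bounded as follows.

- By (3), $|\langle b_IR_{k_I}\rangle|\le C(|I|+1)(\|b\|_k\epsilon+\epsilon^2)$.
- By the Cauchy–Schwarz inequality, the terms with $j\notin J$ total at most $C\|b\|_k\Sigma_k$.
- By (14), a term with $j\in J$ is at most $\lambda_jx_{I\cup\{j\}}+2\Gamma\lambda_j/n$ in absolute value.

Therefore
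$$x_I\le C(|I|+1)B+\sum_{j\in J,\ j>k_I}\lambda_jx_{I\cup\{j\}} .$$
Multiply by $\lambda_I$ and sum over $I$. For each nonempty $I$, the term $\lambda_Ix_I$ appears exactly once on each side and cancels. What remains is
$$x_\emptyset\le CB\sum_I(|I|+1)\lambda_I\le CB\prod_j(1+2\lambda_j)\le C\Gamma^2B .$$
This proves (15).

**Step 2: proof of (11).** Where (a) holds, take $b=r_k/2$ in (15). With (14),
$$\|r_k\|_k^2\le C\{\epsilon^2+\|r_k\|_k(\epsilon+\Sigma_k)\}.$$
Hence $\|r_k\|_k+\|e_k\|_k\le C(\epsilon+\Sigma_k)$. Since (a) holds at every $k\notin J$, it follows that
$$\epsilon+\Sigma_{k-1}\le(1+C\lambda_k)(\epsilon+\Sigma_k)\qquad\text{for all }k .$$
Now $\Sigma_K=0$ and $\sum_k\lambda_k\le\Gamma$, so $\Sigma_k\le C\epsilon$ for all $k$. This proves (11) and $\|r_k\|_k\le C\epsilon$. It also simplifies (15) to
$$|\langle W_kbe_k\rangle|\le C(\epsilon^2+\|b\|_k\epsilon).\tag{16}$$

**Step 3: stages in $J$.** Take $b=u_k/\lambda_k$. By (8), (14) and (3),
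$$\|u_k\|_k^2\le|\langle u_k\Delta_k\rangle|+\Gamma\lambda_k^2/n\le C(\lambda_k^{1/2}\|u_k\|_k\epsilon+\lambda_k\epsilon^2).$$
So $\|u_k\|_k\le C\lambda_k^{1/2}\epsilon$. Also $\|u_k\|_k\le C\lambda_k$, because $|u_k|\le\lambda_k$. This gives (12). By (14) and (16),
$$|\langle W_kv_ke_k\rangle|\le C(\lambda_k\epsilon^2+\|u_k\|_k\epsilon),$$
which implies (13).

**Step 4: stages outside $J$.** The bound $C\lambda_k\epsilon$ in (13) follows from (11) and $|v_k|\le\lambda_k$. For the other bound, take $b=\operatorname{clip}(r_k/\lambda_k^{1/2})$. Then
$$|r_k-\lambda_k^{1/2}b|\le r_k^2/\lambda_k^{1/2},\qquad\lambda_k^{1/2}\|b\|_k\le\|r_k\|_k\le C\epsilon .$$
Thus (3) gives $|\langle b\Delta_k\rangle|\le C\epsilon^2$. By (8) and (14),
$$|\langle W_kv_ke_k\rangle|\le\lambda_k^{1/2}|\langle b\Delta_k\rangle|+\lambda_k^{1/2}\|r_k\|_k^2+\Gamma\lambda_k/n\le C\lambda_k^{1/2}\epsilon^2 .$$

Summing (13) over $k$ and using (1) proves the bias bound. The bound in expectation follows because $|\bar\psi|\le2\Gamma$ and $n'\ge n/2$. ∎

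### D Proof of Corollary 1

By (6), $\bar\psi$ is an affine function of $Y$ given $(X_K,T_K)$, with slope at least $A_K$. Given the training sample, it therefore has variance at least $c_0$, and it is bounded by $2\Gamma$. The Berry–Esseen theorem gives uniform normality of its standardized sample mean. Chebyshev's inequality gives uniform consistency of $\hat V$ for this conditional variance. By Theorem 1 the bias is $o_p(n^{-1/2})$, which proves the first claim.

Now suppose that all models are correct. Let $W_k^*$ and $\Delta_k^*$ be computed from the true weights, and put
$$\kappa=\sum_k(\lambda_k^{1/2}\epsilon\wedge\lambda_k)=\rho_N(H)/\epsilon\le n^{1/2}\rho_N(H)\to0 .$$
Telescoping the product gives $|W_k-W_k^*|\le\Gamma\sum_{j\le k}W_j|v_j|$. So (12) implies $\langle|W_k-W_k^*|\rangle\le C\kappa$. Next,
$$|\Delta_k-\Delta_k^*|\le|W_{k-1}-W_{k-1}^*|\,|a_kw_k-1|+\Gamma W_k|v_k|,$$
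and $E(|a_kw_k-1|\mid X_k)\le2\lambda_k$ on $\{A_{k-1}=1\}$. Hence $\sum_k\langle|\Delta_k-\Delta_k^*|\rangle\le C\kappa$. By (11), also $\sum_k\langle|\Delta_ke_k|\rangle\le C\sum_k\lambda_k(\epsilon\wedge1)\le C\kappa$. By (6),
$$\psi-\psi^*=(W_K-W_K^*)Y+\sum_k\Delta_ke_k-\sum_k(\Delta_k-\Delta_k^*)Q_k^* ,$$
so $\langle|\psi-\psi^*|\rangle\le C\kappa$. Boundedness and Jensen's inequality give $\int(\bar\psi-\psi^*)^2dP\le C\kappa\to0$. The expansion follows from the bias bound, Chebyshev's inequality and $N=o(n)$. ∎

### E Proofs of Theorem 2 and Corollary 2

**Upper bound.** List all coefficient vectors in $[-d,d]^d$ whose entries are multiples of $1/(2nd)$. Use the candidates $q=\operatorname{clip}(\alpha^\top Z_k)$ and $\omega=1+(e^{-\beta^\top Z_k}\wedge\lambda_k)$. At most $(5nd^3)^j$ of these vectors are $j$-sparse. We may therefore give a vector with $j$ nonzero entries the description length $(j\vee1)\log(10nd^3)+\log(2K)$.

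Rounding a true vector to this grid changes its index by at most $1/(2n)$. Since $w_k^*-1\le\lambda_k$, Assumption 4 holds with $H\lesssim s\log d$. Apply Theorem 1 with $N=\lfloor n/2\rfloor$.

**The term $n^{-1/2}$.** Take constant propensity scores, and let $Y\in\{-1,1\}$ be independent of everything else, with mean $0$ or $n^{-1/2}/2$. All models hold with an intercept alone. Le Cam's two-point method gives the bound.

**Construction for part 1.** Let $s'=s-2$ and $m=\lfloor(d-5)/s'\rfloor$. Reserve five coordinates of $Z_k$, one for an intercept. Form $s'$ blocks of length $m$ from the others, and set unused coordinates to zero.

Under the *reference law*, one block is chosen uniformly and filled with independent fair signs, and the other blocks are zero. A vector $\theta_k$ has one entry equal to $\pm1$ in each block and is zero elsewhere. Then $\xi_k=\theta_k^\top Z_k$ is a fair sign under the reference law. For two such vectors,
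$$E(\xi_k\xi_k')=\kappa_k:=\theta_k^\top\theta_k'/s' .$$
Our prior chooses all positions and signs independently and uniformly. Put
$$\sigma^2=\frac{\nu s'\log d}{102\,n}\le\frac14,\qquad p_k=\frac{\lambda_k}{2(1+\lambda_k)},\qquad t_k=\frac12\wedge\frac\sigma{p_k^{1/2}} .$$

Define $P_\theta$ as follows. Draw independent, unobserved fair signs $U$ and $U'$. For a unit still on the regime at stage $k$, draw $Z_k$ with density $1+\sigma U\xi_k$ relative to the reference law. The unit then leaves with probability $p_k(1+t_k\xi_k)$. After it leaves, all later variables are zero. If it never leaves, $Y=(U+U')/2$.

This experiment is sequentially unconfounded, so $\mu^*(P_\theta)=0$. Assumptions 2 and 3 hold. Each propensity score takes two values according to $\xi_k$, so its logit is affine in $\xi_k$. The coefficient vector is $(s'+1)$-sparse, with entries at most $\log(8d)\le d$ in absolute value. Thus $P_\theta\in\mathcal P(s,d)$.

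Define $P_0$ in the same way, except that $Z_k$ has the reference law and the unit leaves with probability $p_k(1+t_k\sigma U)$. In the resulting observed-data law, the probability of leaving at stage $k$ is a constant in $[p_k/2,3p_k/2]$. Among units that never leave, $Y$ is independent of the covariates. The same law arises from a sequentially randomized experiment, and it belongs to $\mathcal P(s,d)$ with intercept-only propensity scores.

Let $x_k=p_kt_k\sigma/(1-p_k)$. Since $P_0(A_K=1\mid U)\propto\prod_k(1-x_kU)$,
$$\mu^*(P_0)=E_0(Y\mid A_K=1)=-\tfrac12\tanh\Big(\sum_k\operatorname{artanh}x_k\Big).$$
We have
$$\sum_kx_k\ge\sum_k(p_k\sigma/2\wedge p_k^{1/2}\sigma^2)\gtrsim\rho_n(s\log d),\qquad\rho_n(s\log d)\le\Gamma .$$
Hence $-\mu^*(P_0)\gtrsim\rho_n(s\log d)$.

**Indistinguishability.** Let $\tau$ be the stage at which the unit leaves, with $\tau=K+1$ if it does not. Reveal $U$ whenever $\tau=K+1$, which can only increase divergences. The pair $(\tau,U)$ has the same law under $P_0$ and $P_\theta$.

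Under $P_\theta$ and given $(\tau,U)$, the vectors $Z_k$, $k\le\tau\wedge K$, are independent with densities $1+y_k\xi_k$, where
$$y_k=\frac{(1-p_k)\sigma U-p_kt_k}{1-p_k-p_kt_k\sigma U}\quad(k<\tau),\qquad y_\tau=\frac{\sigma U+t_\tau}{1+t_\tau\sigma U}.$$
Thus $|y_k|\le\bar y_k$, with $\bar y_k=6\sigma$ for $k<\tau$ and $\bar y_\tau=2(\sigma+t_\tau)$.

Let $V=(\tau,U1\{\tau=K+1\})$. The likelihood ratio $\Lambda_\theta=dP_\theta/dP_0$ is the average of $\prod_k(1+y_k\xi_k)$ over the law of $U$ given $V$. Hence
$$\Lambda_\theta=\sum_{I\subset\{1,\dots,\tau\wedge K\}}c_I(V)\prod_{k\in I}\xi_k,\qquad|c_I|\le\prod_{k\in I}\bar y_k,$$
where the $c_I$ do not depend on $\theta$. Under $P_0$ the covariates are independent given $V$, so
$$E_0(\Lambda_\theta\Lambda_{\theta'}\mid V)=\sum_Ic_I^2\prod_{k\in I}\kappa_k\le\prod_{k\le\tau\wedge K}(1+\bar y_k^2|\kappa_k|).$$
Now $P_0(\tau=k)\le5p_k/4$ and $5p_k(\sigma+t_k)^2\le15\sigma^2$. Therefore
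$$0\le E_0(\Lambda_\theta\Lambda_{\theta'})\le e^{36\sigma^2\sum_k|\kappa_k|}\Big(1+15\sigma^2\sum_k|\kappa_k|\Big)\le e^{51\sigma^2\sum_k|\kappa_k|}.\tag{17}$$

For independent prior draws, $s'\sum_k|\kappa_k|$ is at most the number of shared positions, which is binomial with parameters $Ks'$ and $1/m$. Let $\bar P$ be the prior mixture of $P_\theta^n$. For large $n$ we have $m\ge d/(2s)$, and so
$$1+\chi^2(\bar P,P_0^n)\le\Big(1+\frac{e^{51n\sigma^2/s'}}m\Big)^{Ks'}\le\exp(2Ks^2d^{\nu/2-1})\le\exp(2d^{-\nu/2})\to1 .$$
The total variation distance thus tends to zero. Under $P_0$ or some $P_\theta$, every estimator has error at least $|\mu^*(P_0)|/2$ with probability at least $1/2-o(1)$. This proves the lower bound and part 1.

**Part 2.** Give each unit a label $D$, uniform on $\{1,\dots,K\}$. At stage $k=D$, use the mechanisms above with $\sigma$ replaced by $\tilde\sigma=K^{1/2}\sigma$ and with $t_k=\tilde\sigma/p_k^{1/2}$. The hypothesis gives $t_k\le1/5$. At every other stage, the blocks are zero and the unit leaves with probability $p_k$. Put $x_k=p_kt_k\tilde\sigma/(1-p_k)$, and let the reserved coordinates of $Z_k$ be
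$$1,\qquad D/K,\qquad1\{D=k\},\qquad U1\{D<k\},\qquad x_D1\{D\ge k\}.$$

Under $P_\theta$, the logit of $\pi_k^*$ is a linear combination of $1$, $1\{D=k\}$ and $\theta_k^\top Z_k$, and
$$Q_k^*=\tfrac12U1\{D<k\}+\tfrac12\tilde\sigma\,\theta_k^\top Z_k .$$
Under $P_0$, $\pi_k^*=1-p_k$ and
$$Q_k^*=\tfrac12U1\{D<k\}-\tfrac12x_D1\{D\ge k\}.$$
All $2K$ models are therefore correct and $s$-sparse. The two values of $\mu^*$ differ by
$$\frac1{2K}\sum_kx_k\ge\frac{\sigma^2}2\sum_kp_k^{1/2}\gtrsim\rho_n(s\log d).$$
Given $D=k$, the likelihood ratio involves stage $k$ only. The preceding calculation gives $E_0(\Lambda_\theta\Lambda_{\theta'}\mid D=k)\le1+51\tilde\sigma^2|\kappa_k|$. Averaging over $D$ recovers the final bound in (17), and the rest of the argument is unchanged. ∎

**Proof of Corollary 2.** Sufficiency follows from Corollary 1 and the lists used for the upper bound.

For necessity, uniform normality implies $\bar P(\tilde\mu\le0)\to1/2$, and hence $P_0^n(\tilde\mu\le0)\to1/2$. Suppose that $n^{1/2}\rho_n(s\log d)$ stays away from zero along a subsequence. Then so does $-n^{1/2}\mu^*(P_0)$. Since $\tilde V$ is bounded, normality under $P_0$ forces $\liminf P_0^n(\tilde\mu\le0)>1/2$ along that subsequence, a contradiction.

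For $\lambda_k=1/K$,
$$n^{1/2}\rho_n(s\log d)=\min\{(K/n)^{1/2}s\log d,\ (s\log d)^{1/2}\},$$
and the second term diverges. ∎

### F Proof of Theorem 3

It suffices to argue along an arbitrary sequence of laws. Constants may now depend on all fixed quantities. Put $\epsilon_0=(L/N)^{1/2}$ and $\epsilon=s^{1/2}\epsilon_0$. The hypothesis implies $s=o(n^{1/2})$, and hence $s\epsilon_0\to0$.

**Step 1: the initial estimators.** Consider one Lasso fit for a correct model, conditionally on the subsamples used before it. Let $A$ be its inclusion indicator, $Z$ its covariate vector, $S$ the true support and $\delta$ its coefficient error. The response is bounded. Let $B$ be the difference between its conditional mean and the true regression function. We show that if $E(AB^2)=O_p(\epsilon^2)$, then
$$\|\delta\|_1=O_p(s\epsilon_0),\qquad E\{A(\delta^\top Z)^2\}=O_p(\epsilon^2),\tag{18}$$
where expectations are over a new observation. The argument is the standard one for convex losses (Bühlmann and van de Geer, 2011, Chapter 6).

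By Hoeffding's inequality, with probability tending to one, every entry of the centered score and of the centered Gram matrix is at most $\lambda_0/2$ in absolute value. If $\|\delta\|_1>1$, rescale $\delta$ to have norm one. By convexity, its penalized loss is still no larger than that of the truth.

Along this segment the index changes by at most one, so the curvature of the loss is bounded below. Write $E_N$ for the subsample average. For a constant $c'\in(0,1/4]$,
$$2c'E_NA(\delta^\top Z)^2\le\tfrac12\lambda_0\|\delta\|_1+|E_NAB\,\delta^\top Z|+\lambda_0(2\|\delta_S\|_1-\|\delta\|_1).$$
Apply Young's inequality to the middle term. Then replace the sample Gram matrix by its mean, which changes the quadratic form by at most $\lambda_0\|\delta\|_1/2$. We obtain
$$c'EA(\delta^\top Z)^2+\tfrac14\lambda_0\|\delta\|_1\le2\lambda_0s^{1/2}\|\delta\|_2+O_p(\epsilon^2).$$
The eigenvalue condition, together with overlap, now gives (18) for the rescaled vector. Its $\ell_1$ norm is $o_p(1)$, so with probability tending to one no rescaling took place. The truncation in the corresponding $\hat q_k$ or $\hat\omega_k$ is then inactive.

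For a correct logistic model, $B=0$. For the outcome models, let $B_k=E(D_k\mid X_k)-Q_k^*$ and $B_{K+1}=0$. On $\{A_{k-1}=1\}$,
$$B_k=(\pi_k^*\hat\omega_k-1)(Q_k^*-\hat q_k)+\pi_k^*\hat\omega_kE(B_{k+1}\mid X_k,a_k=1).$$
Suppose that $E(A_kB_{k+1}^2)=O_p(\epsilon^2)$. Then (18) holds for each correct model at stage $k$. In the first product above, one factor is $O_p(\epsilon)$ in mean square norm and the other is bounded. Hence $E(A_{k-1}B_k^2)=O_p(\epsilon^2)$. Backward induction proves (18) for all correct models.

**Step 2: the sequential fits.** Apply Proposition 1 conditionally on the first $K$ subsamples, noting that $c_f\lesssim L$. Let $J$ be the set of stages where the logistic alternative holds. Put $r_k=\hat q_k-h_k$ and $u_k=1-\hat\omega_k/w_k$.

For $k\in J$, (18) gives $\|u_k-v_k\|_k=O_p(\epsilon)$. By (8),
$$\|u_k\|_k^2\le|\langle u_k\Delta_k\rangle|+\|u_k\|_k\|u_k-v_k\|_k .$$
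With (3), this shows that $\|u_k\|_k$ and $\|v_k\|_k$ are $O_p(\epsilon)$.

Next we show by backward induction that $\|v_ke_k\|_k=O_p(\epsilon)$ for all $k$. If this holds at all later stages, (10) gives
$$|\langle W_kfe_k\rangle|\le|\langle fR_k\rangle|+\|f\|_k\,O_p(\epsilon)\tag{19}$$
for every bounded function $f$ of $X_k$ and the fit. If the outcome model at stage $k$ is correct, then $\|r_k-e_k\|_k=O_p(\epsilon)$ by (18). Taking $f=r_k$ in (19) and using (3) shows that $\|r_k\|_k$ and $\|e_k\|_k$ are $O_p(\epsilon)$. Otherwise $k\in J$. In both cases $\|v_ke_k\|_k=O_p(\epsilon)$, which completes the induction.

**Step 3: the bias.** For $k\notin J$, we have $e_k=r_k+(\alpha_k-\hat\alpha_k)^\top Z_k$. Applying (3) to the first and third tests in (5),
$$|\langle\Delta_ke_k\rangle|\le C(\|r_k\|_k\epsilon_0+\epsilon_0^2+\|\hat\alpha_k-\alpha_k\|_1\epsilon_0)=O_p(\epsilon^2).$$

For $k\in J$, put $\delta=\beta_k-\hat\beta_k$. Then $w_k^*-1=(\hat\omega_k-1)e^{-\delta^\top Z_k}$, so
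$$v_k=u_k+\frac{\hat\omega_k-1}{w_k}\,\delta^\top Z_k+O\{(\delta^\top Z_k)^2\}.$$
Applying (3) to the second and fourth tests in (5), and using (18), gives $|\langle v_kR_k\rangle|=O_p(\epsilon^2)$. Taking $f=v_k$ in (19) then gives $|\langle W_kv_ke_k\rangle|=O_p(\epsilon^2)$.

By (1), the bias is $O_p(sL/N)=o_p(n^{-1/2})$, and normality follows as in Section D. If all models are correct, Step 2 gives $\|e_k\|_k+\|v_k\|_k=O_p(\epsilon)$ for every $k$. The efficiency argument of Section D then applies as well. ∎
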